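# A Short Proof of the Linear Programming based Converse for Finite Blocklength Lossy Joint Source-Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jose and Kulkarni showed that, on finite alphabets, a linear programming (LP) relaxation of lossy joint source-channel coding yields a bound on the excess distortion probability that improves on the converse of Kostina and Verdú. They built a dual feasible point and verified it case by case. We prove both forms of their theorem, including the assertions about the LP and its dual, by a short probabilistic argument that constructs no dual variables. Every feasible point of the relaxation defines a joint distribution, and the theorem follows by taking the expectation of one pointwise inequality for a truncated likelihood ratio. The proof shows that the auxiliary random variable in the theorem is unnecessary. With a free weight function, the same inequality gives the exact value of the relaxation for the excess distortion criterion. The method also gives short proofs of their results for a uniform source over a $q$-ary symmetric channel and for successive refinement, the latter in a stronger form.

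**Index Terms.** Converses, lossy joint source-channel coding, finite blocklength, linear programming, non-signaling codes, tilted information.

## I. Introduction

Given a source $S\sim P_S$, a channel $P_{Y|X}$ and a loss function $\kappa$, the best code is a solution of

$$
\mathrm{SC}\qquad \min_{f,g}\ \mathbb E[\kappa(S,X,Y,\hat S)]\qquad \text{s.t.}\quad X=f(S),\quad \hat S=g(Y).
$$

The alphabets $\mathcal S,\mathcal X,\mathcal Y,\hat{\mathcal S}$ are finite, and the blocklength is absorbed in them. Our main concern is the *excess distortion* loss $\kappa=\mathbb I\{d(s,\hat s)>D\}$, where $d:\mathcal S\times\hat{\mathcal S}\to[0,+\infty]$ and $D\in[0,\infty)$.

Since SC can rarely be solved, one looks for lower bounds on its value. Polyanskiy, Poor and Verdú [2] derived such a bound for channel coding from hypothesis testing, and Matthews [3] identified it with a linear program over non-signaling codes. For excess distortion, Kostina and Verdú [4] gave a bound in terms of tilted information. Jose and Kulkarni [1] then relaxed SC to a linear program LP, with dual DP. Their main theorem [1, Thm. 5.3] says that the value of DP is at least the Kostina-Verdú bound with a nonnegative term added. A second form [1, Thm. 5.8] also reduces the term that is subtracted.

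The proof in [1] defines dual variables through a threshold on an information density, evaluates their cost, and checks the dual constraints, the last one in four cases. An auxiliary random variable is carried through every step. Vora and Kulkarni [5, Thm. 4.1] later wrote these variables more compactly using a minimum, but referred to [1] for their feasibility. Shorter dual arguments exist for channel coding [3, Prop. 14] and for a noiseless channel [6, Thm. 2.1]. We know of no earlier short proof for a general source-channel pair.

### A. Main Results

Theorem 4.1 contains both forms of the theorem of Jose and Kulkarni. Its proof consists of Lemma 3.1 and three displayed inequalities. It uses two facts that [1] also uses: LP duality, for the assertions about DP, and a standard inequality for tilted information, to pass from the stronger form to the weaker one.

The remaining results are not needed for this proof. Corollary 4.2 shows that the auxiliary variable never improves the bound. Theorem 4.3 gives an explicit dual point and an exact formula for the value of LP under the excess distortion loss. Theorems 5.1 and 6.1 apply the method to the $q$-ary symmetric channel and to successive refinement.

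### B. The Method

Every feasible point of LP, whether or not it comes from a code, defines random variables $(S,X,Y,\hat S)$. For any random variable $R\ge0$,

$$
\mathbb I\{d(S,\hat S)>D\}\ \ge\ \min\{1,R\}-R\,\mathbb I\{d(S,\hat S)\le D\},\tag{1}
$$

because $\min\{1,R\}$ is at most $1$ and at most $R$. We take $R$ to be a ratio with the channel law in its denominator. The mean of the first term on the right then does not involve the decoder. In the second term the channel cancels, and the encoder drops out.

The ingredients are not new. Inequality (1) is the usual bound on the Bayes risk of a binary test, which underlies the approach of [2]. The cancellation appears for ordinary codes in [4, (27)–(29)] and for non-signaling channel codes in [3, Remark 7]. The joint distribution is used in [3, Prop. 4] and [7]. We also merge several output distributions into one, a device used by Hayashi [8]. Our contribution is to show that these facts give the full theorem of [1] directly.

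### C. Outline

Section II fixes notation and states the two standard facts. Section III describes the relaxation, and Section IV proves the main theorem. Sections V and VI give the two further applications, and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $z=(s,x,y,\hat s)$ and $\chi(s,\hat s)=\mathbb I\{d(s,\hat s)\le D\}$. The optimal value of a problem is $\mathrm{OPT}(\cdot)$. Logarithms are natural; another base only rescales the parameters. We set $\log(a/b)=-\infty$ if $a=0$, and $\log(a/b)=+\infty$ if $a>0=b$. Results of [1] and [3]–[6] are numbered as in their arXiv versions.

### B. Duality and tilted information

We use the duality theorem in the following form [9, Ch. 7]: if a linear program is feasible and bounded, then its dual has an optimal point, and the two values agree.

For a function $j:\mathcal S\to\mathbb R$, put

$$
L(j)=\max_{\hat s}\ \mathbb E\big[e^{j(S)}\chi(S,\hat s)\big].
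$$

The choice of $j$ in [1] and [4] is the *$D$-tilted information*. Let $R_S(D)=\inf\{I(S;\hat S):\mathbb E[d(S,\hat S)]\le D\}$. As in those papers, assume that $D>\inf\{D':R_S(D')<\infty\}$, that the infimum defining $R_S(D)$ is attained with output distribution $\nu^*$, and that $\lambda^*=-R_S'(D)$ exists and is positive. Then

$$
j_S(s,D)=-\log\sum_{\hat s}\nu^*(\hat s)\,e^{\lambda^*(D-d(s,\hat s))}.
$$

Its values at symbols of probability zero are immaterial, and we set them to zero. It satisfies ([10], [4, (17)])

$$
\mathbb E\big[e^{j_S(S,D)+\lambda^*(D-d(S,\hat s))}\big]\le1\qquad\text{for all }\hat s.\tag{2}
$$

Appendix A reproduces the standard proof. Since $\chi\le e^{\lambda^*(D-d)}$, (2) gives $L(j_S)\le1$.

In the lossless case, where $D=0$ and each $\hat s$ is at distortion zero from at most one $s$, one defines $j_S(s,0)=-\log P_S(s)$. Here $L(j_S)\le1$ is immediate.

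## III. The LP Relaxation and its Feasible Points

### A. The relaxation and its dual

The variables of the relaxation in [1] are stochastic kernels $Q_{X|S}$, $Q_{\hat S|Y}$ and an array $W\ge0$:

$$
\begin{aligned}
\mathrm{LP}\qquad\min\quad&\sum_z\kappa(z)P_S(s)P_{Y|X}(y|x)W(z)\\
\text{s.t.}\quad&\textstyle\sum_{\hat s}W(z)=Q_{X|S}(x|s)&&\text{(L1)}\\
&\textstyle\sum_xW(z)=Q_{\hat S|Y}(\hat s|y)&&\text{(L2)}\\
&Q_{X|S}(x|s)+Q_{\hat S|Y}(\hat s|y)-W(z)\le1.&&\text{(L3)}
\end{aligned}
$$

Each constraint holds for all values of its free indices. The dual, in which $\mu\ge0$, is

$$
\begin{aligned}
\mathrm{DP}\qquad\max\quad&\sum_s\gamma^a(s)+\sum_y\gamma^b(y)-\sum_z\mu(z)\\
\text{s.t.}\quad&\gamma^a(s)\le\textstyle\sum_y\lambda^b(x,s,y)+\sum_{y,\hat s}\mu(z)&&\text{(D1)}\\
&\gamma^b(y)\le\textstyle\sum_s\lambda^a(s,\hat s,y)+\sum_{s,x}\mu(z)&&\text{(D2)}\\
&\lambda^a(s,\hat s,y)+\lambda^b(x,s,y)+\mu(z)\le\kappa(z)P_S(s)P_{Y|X}(y|x).&&\text{(D3)}
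\end{aligned}
$$

A code $(f,g)$ gives the feasible point $W(z)=\mathbb I\{x=f(s)\}\,\mathbb I\{\hat s=g(y)\}$, whose cost is the expected loss of the code. Moreover, $0\le W\le1$ at every feasible point. By duality, every code therefore satisfies

$$
\mathbb E[\kappa]\ \ge\ \mathrm{OPT(SC)}\ \ge\ \mathrm{OPT(LP)}=\mathrm{OPT(DP)},\tag{3}
$$

and $\mathrm{OPT(DP)}$ is attained.

### B. Feasible points as probability distributions

**Lemma 3.1.** *For every feasible point of LP, $P_S(s)P_{Y|X}(y|x)W(z)$ is the distribution of a random vector $(S,X,Y,\hat S)$ with the following properties.*

*(a) The cost of the point is $\mathbb E[\kappa]$, the law of $S$ is $P_S$, and the law of $Y$ given $(S,X)$ is $P_{Y|X}(\cdot|X)$.*

*(b) For every function $h\ge0$,*

$$
\mathbb E\left[\frac{h(S,Y,\hat S)}{P_{Y|X}(Y|X)}\right]\le\sum_y\max_{\hat s}\sum_sP_S(s)h(s,y,\hat s).
$$

*Proof.* By (L1), summing over $\hat s$ leaves $P_S(s)Q_{X|S}(x|s)P_{Y|X}(y|x)$. So the total mass is one, and (a) holds. In (b), the denominator is positive almost surely and cancels. By (L2), the expectation is at most

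$$
\sum_zP_S(s)h(s,y,\hat s)W(z)=\sum_{y,\hat s}Q_{\hat S|Y}(\hat s|y)\sum_sP_S(s)h(s,y,\hat s).
$$

An average over $\hat s$ is at most the maximum. ∎

## IV. Lower Bounds on the Excess Distortion Probability

Throughout this section $\kappa=1-\chi$. The bound of [1] has the following parameters: a real number $\gamma$, a positive integer $T$, distributions $P_{\bar Y|V}(\cdot|t)$ on $\mathcal Y$ for $t=1,\dots,T$, and kernels $P_{V|X}$, $P_{Y|X,V}$ with

$$
P_{Y|X}(y|x)=\sum_{t=1}^TP_{V|X}(t|x)P_{Y|X,V}(y|x,t).
$$

Given these and a function $j:\mathcal S\to\mathbb R$, let $i(x;y|t)=\log\frac{P_{Y|X,V}(y|x,t)}{P_{\bar Y|V}(y|t)}$ and

$$
\begin{aligned}
F(s,x)={}&\mathbb P\big[j(s)-i(x;Y|V)\ge\gamma\big]\\
&+e^{j(s)-\gamma}\sum_{y,t}P_{V|X}(t|x)P_{\bar Y|V}(y|t)\,\mathbb I\{j(s)-i(x;y|t)<\gamma\},
\end{aligned}
$$

where $(V,Y)$ has law $P_{V|X=x}P_{Y|X=x,V}$.

### A. A Short Proof of the Jose-Kulkarni Converse

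**Theorem 4.1.** *Let the alphabets be finite and let $j:\mathcal S\to\mathbb R$ be arbitrary. Every code satisfies*

$$
\begin{aligned}
\mathbb P[d(S,\hat S)>D]&\ge\mathrm{OPT(SC)}\ge\mathrm{OPT(LP)}=\mathrm{OPT(DP)}\\
&\ge\sup\Big\{\mathbb E\big[\min_xF(S,x)\big]-T\,L(j)\,e^{-\gamma}\Big\},
\end{aligned}\tag{4}
$$

*where the supremum is over all the parameters above. Some feasible point of DP has cost at least this supremum. If $j$ is the $D$-tilted information of Section II-B, the same statements hold with $1$ in place of $L(j)$.*

For $j=j_S(\cdot,D)$, (4) is [1, Thm. 5.8], and the last assertion is [1, Thm. 5.3]. Discarding the second term of $F$ in the latter, and taking $\gamma>0$, gives the Kostina-Verdú bound [4, (39)].

*Proof.* Fix the parameters. Put $c(s)=e^{j(s)-\gamma}$ and $\rho(y)=\sum_tP_{\bar Y|V}(y|t)$, so that $\sum_y\rho(y)=T$. The condition $j(s)-i(x;y|t)\ge\gamma$ says that $P_{Y|X,V}(y|x,t)\le c(s)P_{\bar Y|V}(y|t)$. Thus $F$ always selects the smaller of these two numbers. Since a sum of minima is at most the minimum of the sums, and $P_{V|X}\le1$,

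$$
\begin{aligned}
F(s,x)&=\sum_{y,t}P_{V|X}(t|x)\min\{P_{Y|X,V}(y|x,t),\,c(s)P_{\bar Y|V}(y|t)\}\\
&\le\sum_y\min\{P_{Y|X}(y|x),\,c(s)\rho(y)\}.
\end{aligned}\tag{5}
$$

Take any feasible point of LP, with the random variables of Lemma 3.1, and let

$$
R=\frac{c(S)\rho(Y)}{P_{Y|X}(Y|X)}.
$$

By part (a) of the lemma, the right side of (5) at $(S,X)$ is the conditional mean of $\min\{1,R\}$ given $(S,X)$. Hence

$$
\mathbb E[\min\{1,R\}]\ \ge\ \mathbb E\big[\min_xF(S,x)\big].\tag{6}
$$

Part (b), with $h=c(s)\rho(y)\chi(s,\hat s)$, gives

$$
\mathbb E[R\,\chi(S,\hat S)]\ \le\ T\,L(j)\,e^{-\gamma}.\tag{7}
$$

By (1), the cost of the point is at least the left side of (6) minus the left side of (7). Together with (3), this proves (4). An optimal point of DP is the required feasible point, and the last assertion follows from $L(j_S)\le1$. ∎

The first step of the proof has the following consequence.

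**Corollary 4.2.** *The supremum in (4), with $L(j)$ or with $1$ in its place, is unchanged if one restricts to $T=1$.*

*Proof.* The right side of (5) is the function $F$ for the parameters $T'=1$, $P_{\bar Y}=\rho/T$ and $\gamma'=\gamma-\log T$. Also $e^{-\gamma'}=Te^{-\gamma}$. ∎

In particular, [1, Thm. 5.3] and its special case [1, Cor. 5.4] give the same bound.

### B. The Exact Value of the Relaxation

The proof above needs no explicit dual point, but one can be read off from (1). Write $p(s,x,y)=P_S(s)P_{Y|X}(y|x)$. For $\phi:\mathcal S\times\mathcal Y\to[0,\infty)$, let

$$
B(\phi)=\sum_s\min_x\sum_y\min\{p(s,x,y),\phi(s,y)\}-\sum_y\max_{\hat s}\sum_s\phi(s,y)\chi(s,\hat s).
$$

**Theorem 4.3.** *For finite alphabets and the excess distortion loss, the point*

$$
\lambda^b=\min\{p,\phi\},\quad\lambda^a=-\phi\chi,\quad\mu=0,\quad\gamma^a=\min_x\sum_y\lambda^b,\quad\gamma^b=\min_{\hat s}\sum_s\lambda^a
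$$

*is feasible for DP and has cost $B(\phi)$. Moreover, $\mathrm{OPT(LP)}=\max_{\phi\ge0}B(\phi)$.*

*Proof.* Constraints (D1) and (D2) hold by definition. Constraint (D3) reads $\min\{p,\phi\}-\phi\chi\le p(1-\chi)$, which is (1) with the denominator cleared. The last assertion is proved in Appendix B. ∎

*Remark 4.1 (Choices of $\phi$).* By (5), the choice $\phi(s,y)=P_S(s)c(s)\rho(y)$ gives a dual point whose cost is at least the expression in braces in (4). For channel coding, functions of $y$ alone give the formula of Matthews [3, Prop. 14]. For a noiseless channel, functions of $s$ alone with $\phi\le P_S$ give the metaconverse of [6, Thm. 2.1]. Theorem 4.3 extends both, and shows that no other dual point can improve on inequality (1).

## V. A $q$-ary Uniform Source over a $q$-ary Symmetric Channel

Combining Lemma 3.1 with Jensen's inequality, in place of (1), gives the tightness result [1, Cor. 7.4]. Dhingra and Kulkarni [7] prove a more general result on matched source-channel pairs through a data processing inequality.

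**Theorem 5.1.** *Let all four alphabets be $\{0,\dots,q-1\}^n$ and let $S$ be uniform. Let the channel be memoryless and $q$-ary symmetric, with symbol error probability $\epsilon\in(0,1-1/q)$. If $\kappa=d_H(s,\hat s)/n$, where $d_H$ is the Hamming distance, then $\mathrm{OPT(SC)}=\mathrm{OPT(LP)}=\mathrm{OPT(DP)}=\epsilon$.*

*Proof.* Uncoded transmission has cost $\epsilon$. For the lower bound, write $P_{Y|X}(y|x)=(1-\epsilon)^n\theta^{d_H(x,y)}$, where $\theta=\frac{\epsilon}{(q-1)(1-\epsilon)}<1$. At any feasible point of LP, Lemma 3.1(b) with $h=P_{Y|X}(s|\hat s)$ gives

$$
\mathbb E\big[\theta^{\,d_H(S,\hat S)-d_H(X,Y)}\big]\le1.
$$

By Jensen's inequality and Lemma 3.1(a), $\mathbb E[d_H(S,\hat S)]\ge\mathbb E[d_H(X,Y)]=n\epsilon$. Now apply (3). ∎

## VI. A Networked Problem

In successive refinement, two encoders send $X_1$ and $X_2$ over noiseless links of sizes $M_1$ and $M_2$. One decoder forms $\hat S_1$ from $Y_1$, and another forms $\hat S_2$ from $(Y_1,Y_2)$. Let $\chi_k=\mathbb I\{d_k(s,\hat s_k)\le D_k\}$ for $k=1,2$. The relaxation LPSR of [1] minimizes

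$$
\sum P_S(s)\,\mathbb I\{y_1=x_1\}\,\mathbb I\{y_2=x_2\}\,(1-\chi_1\chi_2)\,A\tag{8}
$$

over arrays $A(s,x_1,x_2,y_1,y_2,\hat s_1,\hat s_2)\ge0$ subject to marginal constraints. We use only three consequences of those constraints:

- (N1) $\sum_{\hat s_1,\hat s_2}A$ is a distribution on $(x_1,x_2)$ that depends only on $s$.
- (N2) $\sum_{x_1,\hat s_2}A$ does not depend on $y_2$, and its sum over $x_2$ is a kernel $Q_1(\hat s_1|y_1)$.
- (N3) $\sum_{x_1,x_2,\hat s_1}A$ is a kernel $Q_2(\hat s_2|y_1,y_2)$.

The product array of any code satisfies all three.

**Theorem 6.1.** *Let the alphabets be finite, let $\gamma_1,\gamma_2\in\mathbb R$, and let $j_1,j_2$ be real functions with $\mathbb E[e^{j_k(S)}\chi_k(S,\hat s_k)]\le1$ for all $\hat s_k$. Put $R_1=e^{j_1(S)-\gamma_1}/M_1$ and $R_2=e^{j_2(S)-\gamma_2}/(M_1M_2)$. For every $A\ge0$ satisfying (N1)–(N3), the cost (8) is at least*

$$
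\mathbb E[\min\{1,R_1+R_2\}]-e^{-\gamma_1}-e^{-\gamma_2}.\tag{9}
$$

*Hence (9) is a lower bound on the common value of LPSR and its dual.*

*Proof.* By (N1), $P_S(s)\mathbb I\{y_1=x_1\}\mathbb I\{y_2=x_2\}A$ is a distribution under which $S\sim P_S$. As in (1),

$$
1-\chi_1\chi_2\ge\min\{1,R_1+R_2\}-R_1\chi_1-R_2\chi_2.
$$

In $\mathbb E[R_1\chi_1]$, drop the factor $\mathbb I\{y_1=x_1\}$ and sum over $(x_1,\hat s_2)$, then $y_2$, then $x_2$. By (N2),

$$
\mathbb E[R_1\chi_1]\le\sum_{y_1,\hat s_1}Q_1(\hat s_1|y_1)\sum_sP_S(s)\frac{e^{j_1(s)-\gamma_1}}{M_1}\chi_1(s,\hat s_1)\le e^{-\gamma_1}.
$$

Dropping both indicators and using (N3) gives $\mathbb E[R_2\chi_2]\le e^{-\gamma_2}$ in the same way. ∎

*Remark 6.1 (Comparison).* The tilted informations satisfy the hypothesis on $j_k$. For them, the proof of [1, Thm. 8.1], which improves a converse of Zhou, Tan and Motani [11], gives (9) with $\min\{1,R_1+R_2\}$ replaced by

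$$
\mathbb I\{\max(R_1,R_2)\ge1\}+\tfrac12(R_1+R_2)\,\mathbb I\{\max(R_1,R_2)<1\}.
$$

This is never larger, so (9) implies that bound. The statement in the arXiv version of [1] has $\log M_2$ in one place where its proof has $\log M_1M_2$; we follow the proof.

## VII. Conclusion

On finite alphabets, the converse of Jose and Kulkarni follows by taking the expectation of (1) at an arbitrary feasible point of their relaxation. The two marginal constraints control the two terms, and the auxiliary random variable can be removed. For the excess distortion loss, optimizing the weight in (1) recovers the full value of the relaxation.

## Appendix A: Proof of (2)

This argument is standard [10]. For a distribution $\nu$ on $\hat{\mathcal S}$, let

$$
k(s,\hat s)=e^{\lambda^*(D-d(s,\hat s))},\qquad Z_\nu(s)=\sum_{\hat s}\nu(\hat s)k(s,\hat s),\qquad G(\nu)=-\mathbb E[\log Z_\nu(S)].
$$

Let $K^*$ be the kernel attaining $R_S(D)$. Under $P_SK^*$, Jensen's inequality given $S$ yields

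$$
G(\nu^*)\le\mathbb E\left[\log\frac{K^*(\hat S|S)}{\nu^*(\hat S)k(S,\hat S)}\right]=R_S(D)+\lambda^*\big(\mathbb E[d(S,\hat S)]-D\big)\le R_S(D).
$$

Now take any $\nu$ with $G(\nu)<\infty$. The kernel $K=\nu k/Z_\nu$ has finite mean distortion $D'$, and under $P_SK$,

$$
G(\nu)=\mathbb E\left[\log\frac{K(\hat S|S)}{\nu(\hat S)}\right]+\lambda^*(D'-D)\ge R_S(D')+\lambda^*(D'-D)\ge R_S(D).
$$

The first inequality holds because the expectation is at least $I(S;\hat S)$, and the second by convexity of $R_S$. So $\nu^*$ minimizes $G$. The derivative of $G$ at $\nu^*$ in the direction of the point mass at $\hat s$ is $1-\mathbb E[k(S,\hat s)/Z_{\nu^*}(S)]$, and it must be nonnegative. Since $1/Z_{\nu^*}=e^{j_S}$, this is (2). ∎

## Appendix B: Completion of the Proof of Theorem 4.3

Constraint (L3) follows from the others. For fixed $(s,y)$, the array $W(s,\cdot,y,\cdot)$ is a probability distribution, and the left side of (L3) is the mass of the union of one row and one column. The dual of LP without (L3) is DP with $\mu=0$. Hence DP has an optimal point $(\gamma^a,\gamma^b,\lambda^a,\lambda^b,0)$. Define

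$$
a(s,y)=\min_x\{p(s,x,y)-\lambda^b(x,s,y)\},\qquad\phi(s,y)=a(s,y)+\max_x\lambda^b(x,s,y).
$$

Evaluating at a minimizing $x$ shows that $\phi\ge0$. The definitions also give

$$
\lambda^b\le\min\{p,\phi\}-a.
$$

By (D3), $\lambda^a\le a$ when $\chi=0$, and $\lambda^a\le-\max_x\lambda^b=a-\phi$ when $\chi=1$. That is,

$$
\lambda^a\le a-\phi\chi.
$$

Insert these two bounds in (D1) and (D2), minimize over $x$ and $\hat s$ respectively, and sum over $s$ and $y$. The terms in $a$ cancel, leaving $\mathrm{OPT(DP)}\le B(\phi)$. The first part of the theorem gives $B\le\mathrm{OPT(DP)}$ everywhere, and (3) completes the proof. ∎

## References

[1] S. T. Jose and A. A. Kulkarni, "Linear programming-based converses for finite blocklength lossy joint source-channel coding," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, pp. 7066–7094, 2017. arXiv:1608.03165.

[2] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, pp. 2307–2359, 2010.

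[3] W. Matthews, "A linear program for the finite block length converse of Polyanskiy–Poor–Verdú via nonsignaling codes," *IEEE Trans. Inf. Theory*, vol. 58, no. 12, pp. 7036–7044, 2012. arXiv:1109.5417.

[4] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, pp. 2545–2575, 2013. arXiv:1209.1317.

[5] A. S. Vora and A. A. Kulkarni, "Minimax theorems for finite blocklength lossy joint source-channel coding over an AVC," arXiv:1907.05324, 2019.

[6] S. T. Jose and A. A. Kulkarni, "Improved finite blocklength converses for Slepian-Wolf coding via linear programming," arXiv:1801.08693, 2018.

[7] A. Dhingra and A. A. Kulkarni, "No coding advantage implies no no-signaling advantage," arXiv:2612.30675, 2026.

[8] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, pp. 4947–4966, 2009.

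[9] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[10] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, pp. 57–71, 1974.

[11] L. Zhou, V. Y. F. Tan and M. Motani, "Second-order and moderate deviations asymptotics for successive refinement," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, pp. 2896–2921, 2017.
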